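# On the Metric Projection onto the Shadow of a Smooth Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akmal, Nam and Veerman found a convex set with $C^{1,1}$ boundary whose metric projection is not directionally differentiable. We ask whether this can happen for the shadow of a smoother convex body, and show that the threshold is $C^{2,1}$. For each $\alpha<1$, *every* $C^{1,1}$ convex body with curvature bounded away from zero is the shadow of a $C^{2,\alpha}$ convex body. We determine the dimension needed for this up to a logarithmic factor. In contrast, the metric projection onto a shadow or a Minkowski sum of $C^{2,1}$ convex bodies is always directionally differentiable.

**AMS subject classifications.** 52A20, 49J52, 90C31

## 1. A Smooth Convex Body with a Prescribed Shadow

Call $K\subset\mathbb R^n$ the *shadow* of a convex body $L\subset\mathbb R^n\times\mathbb R^{N-n}$ if $K$ is the projection of $L$ on the first factor. A body is $C^{k,\alpha}$ if its boundary is. The metric projection onto a $C^2$ body is differentiable outside the body; see [5]. By rounding the corners of an example of Shapiro [11], Akmal, Nam and Veerman [1] showed that for a $C^{1,1}$ body even directional derivatives can fail to exist. Shadows of smooth bodies fall in the gap between these two results: they are always $C^{1,1}$, but need not be $C^2$ [8]. Can they show the behavior found in [1]?

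Kiselman [8] proved that a plane shadow of a $C^{2,1}$ body in $\mathbb R^3$ has twice differentiable boundary. In higher dimensions this fails even for $C^\infty$ bodies, as Sedykh [10] showed. For Minkowski sums, see [3] and its references. The work closest to this section is that of Ancona [2], who gave a partial description of the functions of one variable that are partial minima of $C^2$ functions of two variables. We show that, with enough extra variables, every strongly convex $C^{1,1}$ function is a partial minimum of a convex $C^{2,\alpha}$ function.

Say that a convex body is *pinched* if it equals $\{f\le0\}$ for a strongly convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient. A $C^{1,1}$ body whose principal curvatures are almost everywhere at least some positive constant is pinched. Indeed, if $g$ is its gauge about an interior point, the Hessian $2\nabla g\otimes\nabla g+2gD^2g$ of $f=g^2-1$ lies between two positive multiples of $I$.

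Fix a strongly convex $f$, scaled so that $\nabla f$ is $\frac12$-Lipschitz. The conjugate $\phi=(f^*-\frac12|\cdot|^2)^*$ is strongly convex, $\nabla\phi$ is $1$-Lipschitz, and
$$f(x)=\min_w\big[\phi(w)+\tfrac12|x-w|^2\big].\tag{1.1}$$
The minimizer is characterized by $x=X(w):=w+\nabla\phi(w)$.

The bracket in (1.1) is rough only in $w$. We will encode $w$ by a point $y$ on an infinite superposition of spirals, and recover it by maps $a_j(y)$ whose derivatives tend to zero. This borrows from Whitney's function that is nonconstant on an arc of critical points [12], from Nash's spirals [9], and from Källén's use of high codimension to gain regularity [7]. The main task is to pass from $a_{j-1}$ to $a_j$ without losing convexity.

Fix $\alpha\in(0,1)$ and put $\tau=(1-\alpha)/20$. Let $q$ be the least integer with $\tau(1+2\tau)^q\ge3$. For a small $\kappa_0>0$, define
$$\kappa_{j+1}=\kappa_j^{1+2\tau},\quad \varepsilon_j=\kappa_j^{1+\tau},\quad \lambda_j=\kappa_j^{1+4\tau},\quad \rho_j=\kappa_j^2,\quad m_j=\kappa_j^{3+3\tau}.$$
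The letters $C,c$ denote positive constants independent of $\kappa_0$ and of all indices. Note that $\sum_jC^j\kappa_j^c\to0$ as $\kappa_0\to0$. During the construction, $o(1)$ denotes a quantity bounded by $C^j\kappa_j^c$, and $\kappa_0$ is taken small enough for each of the finitely many estimates that require it.

Let $U_0$ be the convex open set of points $(x,y^0,y^1,\dots,y^q)$ with $x,y^0\in\mathbb R^n$ and $y^1,\dots,y^q$ in the open unit ball of $\mathbb R^{2n}$. For $j\ge1$, let $[j]\in\{1,\dots,q\}$ be congruent to $j$ modulo $q$, and let $[0]=0$. Put $z_j=\kappa_jy^{[j]}$. With $\gamma(w)=(\cos w_1,\sin w_1,\dots,\cos w_n,\sin w_n)$, define
$$\Gamma_0(w)=w,\qquad \Gamma_j(w)=\kappa_j\sum_{1\le i\le j,\ [i]=[j]}\kappa_i^\tau\,\gamma(w/\varepsilon_i)\quad(j\ge1).$$
The term $i=j$ is an isometric immersion, and the $k$-th derivative of the $i$-th term is at most $C(\kappa_j/\kappa_i)\varepsilon_i^{1-k}$. Hence
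$$\tfrac12|v|\le|D\Gamma_j(w)v|\le2|v|,\qquad |D^k\Gamma_j|\le C\varepsilon_j^{1-k}\quad(1\le k\le5).\tag{1.2}$$

After rescaling by $\varepsilon_j$, the implicit function theorem gives constants $c_0,c_1$ with the following property. For $w\in\mathbb R^n$ and $|e|<c_0\varepsilon_j$, there is exactly one $v=V_j(w,e)$ with $|v|<c_1\varepsilon_j$ and
$$D\Gamma_j(w+v)^T\big(\Gamma_j(w)+e-\Gamma_j(w+v)\big)=0.$$
Moreover, $V_j$ is smooth, $V_j(w,0)=0$, and $|D^kV_j|\le C\varepsilon_j^{1-k}$ for $k=1,2,3$.

Starting from $a_0=z_0$ and $\nu_0=0$, define recursively
$$\begin{aligned}
&e_j'=z_j-\Gamma_j(a_{j-1}),\qquad e_j=(e_j',\nu_{j-1})&&\text{on }U_{j-1},\\
&a_j=a_{j-1}+V_j(a_{j-1},e_j'),\qquad \nu_j=z_j-\Gamma_j(a_j)&&\text{on }U_j:=U_{j-1}\cap\{|e_j|<3\kappa_{j+1}\}.
\end{aligned}$$
By uniqueness,
$$a_j=w+V_j(w,z_j-\Gamma_j(w))\quad\text{whenever }|z_j-\Gamma_j(w)|<c_0\varepsilon_j,\ \ |a_j-w|<c_1\varepsilon_j.\tag{1.3}$$

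To test convexity, fix an arbitrary vector $(dx,dy)$. Write $dg$ and $d^2g$ for the first and second derivatives of a map $g$ along this vector, and put
$$P_j=|dx|^2+|dz_j|^2.$$

**Lemma 1.1.** *The following hold.*

(i) *On $U_j$, the maps $a_j,\nu_j$ are locally functions of $z_j$ alone, with $k$-th derivatives at most $C\varepsilon_j^{1-k}$ for $k=1,2,3$. Also $P_j\le C(|dx|^2+|da_j|^2+|d\nu_j|^2)$.*

(ii) *On $U_j$, for $j\ge1$,*
$$|a_j-a_{j-1}|+|\nu_j|\le C|e_j|,\qquad |da_j-da_{j-1}|\le C|de_j|+C\varepsilon_j^{-1}|e_j|P_j^{1/2}.$$

(iii) *On $U_{j-1}$, we have $|e_j|\le C\kappa_j$, $\ |d^2e_j|\le CP_{j-1}/\varepsilon_j$, and*
$$P_j\le C(P_{j-1}+|de_j|^2),\qquad P_{j-1}\le C(P_j+|de_j|^2).$$

**Proof:** Part (i) is trivial for $j=0$. For $j\ge1$, apply (1.3) with $w$ frozen at the value of $a_{j-1}$ at the given point, and use $z_j=\Gamma_j(a_j)+\nu_j$.

The identity $dz_j=de_j'+D\Gamma_j\,da_{j-1}$ gives the first comparison in (iii). By (1.2), it also gives
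$$|da_{j-1}|\le2(|dz_j|+|de_j|).$$
Since $|d\nu_{j-1}|\le|de_j|$, the second comparison follows from (i).

From $V_j(w,0)=0$ we get $|V_j|\le C|e|$ and $|\partial_wV_j|\le C|e|/\varepsilon_j$. These bounds and the last display prove (ii). Finally, $|e_j'|\le2\kappa_j$, while $|\nu_{j-1}|\le C\kappa_j$ by (ii). The bound on $d^2e_j$ follows from (i) and (1.2). ∎

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\chi(s)=1-\psi(s-1),\qquad \theta(u)=2\psi(|u|-2),\qquad H(s)=\int_0^{\max(s,0)}r^\tau\psi(r)\,dr.$$
Using an even nonnegative kernel supported in the unit ball, mollify $\phi$ at scale $\kappa_j^3$ and $X$ at scale $\lambda_j$. The results $\phi_j$ and $X_j$ satisfy
$$\begin{gathered}
0\le\phi_j-\phi\le\kappa_j^6,\qquad |\nabla\phi_j-\nabla\phi|\le\kappa_j^3,\qquad cI\le D^2\phi_j\le I,\qquad |D^3\phi_j|\le C\kappa_j^{-3},\\
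|X_j-X|\le2\lambda_j,\qquad |D^kX_j|\le C\lambda_j^{1-k}\quad(k=1,2,3).
\end{gathered}$$
On $U_j$, define
$$\Phi_j=\phi_j(a_j)+\tfrac12|x-a_j|^2+|\nu_j|^2.$$
By (1.1), $\Phi_j\ge f(x)$. On $U_{j-1}$, define
$$\begin{gathered}
u_j=\frac{x-X_j(a_{j-1})}{\lambda_j},\qquad \xi_j=\Big(\frac{e_i}{\rho_i},\ \theta(u_i)\Big)_{1\le i\le j},\qquad t_j=|\xi_j|,\qquad s_j=4^j(t_j-1),\\
b_j=m_jH(s_j),\qquad \chi_j=\chi(s_j),\qquad \eta_j=1-\psi(|e_j|/\kappa_{j+1}).
\end{gathered}$$
The cutoff $\chi_j$ will switch from $\Phi_{j-1}$ to $\Phi_j$, and $b_j$ will supply the convexity lost in the switch.

Let $\zeta_0=1$ and $\zeta_j=\eta_1^2\cdots\eta_j^2$. Extended by zero, $\zeta_j$ is smooth on $U_0$, with support in $U_j$. Our approximations are
$$F_J=\Phi_0+\sum_{j=1}^J\zeta_{j-1}\big[b_j+\chi_j(\Phi_j-\Phi_{j-1})\big].\tag{1.4}$$
Observe that
$$s_j\le3\quad\Longrightarrow\quad t_j<2,\quad |e_j|<2\rho_j,\quad |u_j|<4.\tag{1.5}$$
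Thus $\Phi_j$ is defined near the support of $\chi_j$, and $F_J$ is smooth on $U_0$.

The definitions give
$$t_j\le t_{j+1},\qquad 4s_j\le s_{j+1},\qquad |d\xi_j|\le|d\xi_{j+1}|,\qquad |de_j|\le\rho_j|d\xi_j|.$$
The numbers $\kappa_{i+1}/\rho_i$ grow faster than geometrically. The definition of $U_j$ and Lemma 1.1(iii) therefore give
$$t_j\le C\kappa_{j+1}/\rho_j\ \text{ on }U_j,\qquad t_j\le C/\kappa_j\ \text{ on }U_{j-1}.\tag{1.6}$$

**Lemma 1.2.** *Put $R_j=(1+t_j)P_{j-1}/(\rho_j\varepsilon_j)$. On $U_{j-1}$,*
$$|\xi_j\cdot d^2\xi_j|\le\tfrac\tau2|d\xi_j|^2+CR_j.$$

**Proof:** By Lemma 1.1, $|e_i\cdot d^2e_i|/\rho_i^2\le CR_i$ and $|d^2[\theta(u_i)]|\le CP_{i-1}/\lambda_i^2\le CR_i$. So the left side is at most $C\sum_{i\le j}R_i$. For $i<j$ the point lies in $U_i$, and Lemma 1.1(iii) and (1.6) yield
$$R_i\le C\,\frac{1+t_i}{\rho_i\varepsilon_i}\big(P_i+\rho_i^2|d\xi_i|^2\big)\le\tfrac12R_{i+1}+C\kappa_i^\tau|d\xi_j|^2.$$
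Summation gives $\sum_{i\le j}R_i\le2R_j+C\big(\sum_i\kappa_i^\tau\big)|d\xi_j|^2$, which suffices for small $\kappa_0$. ∎

Put $\mu_j=4^jm_jH'(s_j)/t_j$, with $\mu_j=0$ where $s_j\le1$. As a radial function of $\xi_j$, the function $b_j$ has gradient $\mu_j\xi_j$. Its Hessian is at least $\tau\mu_jI$, because $sH''\ge\tau H'$. By Lemma 1.2,
$$d^2b_j\ge\mu_j\big(\tfrac\tau2|d\xi_j|^2-CR_j\big).\tag{1.7}$$
From $H\le sH'$ and (1.6), we obtain on $U_{j-1}$
$$\mu_jt_j\le C^j\kappa_j^{3+2\tau},\qquad b_j\le\mu_jt_j^2\le C^j\kappa_j^{2+2\tau},\qquad |db_j|^2\le C^j\kappa_j^{2+2\tau}\mu_j|d\xi_j|^2.\tag{1.8}$$
At points of $U_j$ where $s_j\ge2$, we have $s_j\ge t_j$, and so
$$\mu_j\ge m_jt_j^{\tau-1},\qquad \mu_j|d\xi_j|^2\ge c\,\kappa_j^{2\tau^2}|de_j|^2.\tag{1.9}$$

**Lemma 1.3.** *Fix $J$. Put $B_{J+1}=0$, and $B_j=b_j+\eta_j^2B_{j+1}$ on $U_{j-1}$ for $1\le j\le J$. Let $\delta_j=\kappa_j^{\tau/2}$ and $\Theta_j=\kappa_j^{2+\tau}$. At each point of $U_{j-1}$ with $s_j\ge2$,*
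$$W_j:=d^2B_j+\delta_jP_{j-1}\ge0,\qquad 0\le B_j\le\Theta_j,\qquad |dB_j|^2\le\Theta_jW_j.$$

**Proof:** We use downward induction. By (1.7) and (1.8),
$$d^2b_j\ge\tfrac\tau2\mu_j|d\xi_j|^2-o(1)\,\delta_jP_{j-1}.$$
If $j=J$ or the point is outside $U_j$, then $B_j=b_j$ nearby, and (1.8) finishes the proof.

Otherwise $s_{j+1}\ge2$, so the induction hypothesis applies. By Lemma 1.1(iii),
$$|d\eta_j|\le C|de_j|/\kappa_{j+1},\qquad |d^2\eta_j|\le C(|de_j|^2+P_{j-1})/\kappa_{j+1}^2.$$
Consequently,
$$\begin{aligned}
d^2(\eta_j^2B_{j+1})&\ge\eta_j^2W_{j+1}-\delta_{j+1}P_j-4\eta_j|d\eta_j|\sqrt{\Theta_{j+1}W_{j+1}}-2\Theta_{j+1}|d^2\eta_j|\\
&\ge\tfrac12\eta_j^2W_{j+1}-C\delta_{j+1}(P_{j-1}+|de_j|^2).
\end{aligned}$$
Both $\delta_{j+1}/\delta_j$ and $\delta_{j+1}/\kappa_j^{2\tau^2}$ are $o(1)$. Hence (1.9) gives
$$W_j\ge\tfrac\tau4\mu_j|d\xi_j|^2+\tfrac12\eta_j^2W_{j+1}.$$
It also gives $\Theta_{j+1}|d\eta_j|^2\le\mu_j|d\xi_j|^2$. With (1.8), we conclude that
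$$|dB_j|^2\le3\big(|db_j|^2+\eta_j^4\Theta_{j+1}W_{j+1}+4\Theta_{j+1}^2|d\eta_j|^2\big)\le C\big(C^j\kappa_j^{2+2\tau}+\Theta_{j+1}\big)W_j\le\Theta_jW_j.$$
Likewise, $B_j\le C^j\kappa_j^{2+2\tau}+\Theta_{j+1}\le\Theta_j$. ∎

**Lemma 1.4.** *Put $\Delta_j=\Phi_j-\Phi_{j-1}$ and $G_j=\Phi_{j-1}+\chi_j\Delta_j+b_j$. At each point of $U_{j-1}$ with $s_j\le3$, we have $d^2G_j\ge cP_j$.*

**Proof:** For $i\in\{j-1,j\}$, let $h_i=\nabla\phi_i(a_i)+a_i-x$. By (1.5), Lemma 1.1(ii) and $\kappa_{j-1}^3\le\rho_j$,
$$|h_i|\le C\lambda_j,\qquad |a_j-a_{j-1}|+|h_j-h_{j-1}|+|\nu_i|\le C\rho_j.$$
Differentiation gives
$$\begin{aligned}
d\Phi_i&=(x-a_i)\cdot dx+h_i\cdot da_i+2\nu_i\cdot d\nu_i,\\
d^2\Phi_i&=D^2\phi_i[da_i,da_i]+|dx-da_i|^2+2|d\nu_i|^2+h_i\cdot d^2a_i+2\nu_i\cdot d^2\nu_i.
\end{aligned}$$
The last two terms are bounded by $C(\lambda_j/\varepsilon_i)P_i$. Thus $d^2\Phi_i\ge cP_i$ by Lemma 1.1(i).

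Next, $|\phi_j-\phi_{j-1}|\le\rho_j^2$, and the function $a\mapsto\phi_j(a)+\frac12|x-a|^2$ has gradient at most $C\lambda_j$ on $[a_{j-1},a_j]$. This bounds $\Delta_j$. Subtracting the formulas for $d\Phi_i$ and using Lemma 1.1(ii) bounds $d\Delta_j$. We get
$$|\Delta_j|\le C\lambda_j\rho_j,\qquad |d\Delta_j|\le C\rho_jP_j^{1/2}+C\lambda_j\rho_j|d\xi_j|.\tag{1.10}$$

Since $t_j<2$, Lemma 1.1(iii) gives $R_j\le CP_j/(\rho_j\varepsilon_j)+o(1)|d\xi_j|^2$. By (1.7) and (1.8),
$$d^2b_j\ge\tfrac\tau4\mu_j|d\xi_j|^2-o(1)P_j.\tag{1.11}$$
If $s_j<2$, then $G_j=\Phi_j+b_j$ nearby, and the claim follows.

Suppose that $2\le s_j\le3$. Then $\mu_j\ge m_j/2$ by (1.9). Also $|d\chi_j|\le C^j|d\xi_j|$, and $|d^2\chi_j|\le C^j(|d\xi_j|^2+R_j)$ by Lemma 1.2. So (1.10) yields
$$|2\,d\chi_j\,d\Delta_j+\Delta_j\,d^2\chi_j|\le C^j\Big[\lambda_j\rho_j|d\xi_j|^2+\Big(\frac{\rho_j}{\lambda_j}+\frac{\lambda_j}{\varepsilon_j}\Big)P_j\Big]\le o(1)\big(m_j|d\xi_j|^2+P_j\big).$$
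By Lemma 1.1(iii),
$$(1-\chi_j)\,d^2\Phi_{j-1}+\chi_j\,d^2\Phi_j\ge cP_j-C\rho_j^2|d\xi_j|^2\ge cP_j-o(1)\,m_j|d\xi_j|^2.$$
The last two estimates and (1.11) prove the claim. ∎

**Lemma 1.5.** *Each $F_J$ is convex on $U_0$, and $F_J(x,y)\ge f(x)$. For each $x$ there is $y$ with $|y^1|,\dots,|y^q|<\frac12$ and $\lim_{J}F_J(x,y)=f(x)$.*

**Proof:** Fix a point of $U_0$. Let $k$ be the largest index in $\{1,\dots,J\}$ for which the point lies in $U_{k-1}$ and $s_k\le3$. If there is none, put $k=0$ and $G_0=\Phi_0$. Since $a_0$ is linear, $d^2G_0\ge cP_0$.

Near the point we have $s_i<1$ for $i<k$, so that $b_i=0$ and $\chi_i=1$. We also have $\eta_i=1$ for $i\le k$, and $\zeta_{j-1}\chi_j=0$ for $k<j\le J$. Thus (1.4) reduces to
$$F_J=G_k+B_{k+1}.$$
This is at least $f(x)$. Lemmas 1.3 and 1.4 give $d^2F_J\ge(c-\delta_{k+1})P_k\ge0$.

Now write $x=X(w)$ and take
$$y^0=w/\kappa_0,\qquad y^p=\sum_{i\ge1,\ [i]=p}\kappa_i^\tau\gamma(w/\varepsilon_i)\quad(1\le p\le q).$$
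Then $|y^p|<\frac12$ for $p\ge1$. By the choice of $q$,
$$|z_j-\Gamma_j(w)|\le C\kappa_j\kappa_{j+q}^\tau\le C\kappa_j^4.$$
We claim that $(x,y)\in U_j$ and $|a_j-w|+|\nu_j|\le C\kappa_j^4$ for all $j$. This is clear for $j=0$. If it holds for $j-1$, then $|e_j|\le C\kappa_{j-1}^4\le\kappa_j^3$. Hence $(x,y)\in U_j$, and (1.3) applies. Formula (1.3) gives the claimed bound with a constant that does not depend on the previous step.

It follows that $|u_j|\le3$ and $t_j^2\le\sum_i\kappa_i^2<1$ for every $j$. Therefore $F_J(x,y)=\Phi_J(x,y)$, which tends to $\phi(w)+\frac12|x-w|^2=f(x)$. ∎

**Lemma 1.6.** *The sequence $F_J-\Phi_0$ converges in the norm of $C^{2,\alpha}(U_0)$.*

**Proof:** Write $\kappa=\kappa_j$ and $\lambda=\lambda_j$. Here $D^k$ denotes Euclidean derivatives in $(x,y)$ of order $k=1,2,3$. Since $\kappa_{j-1}\le\kappa^{1-2\tau}$, Lemma 1.1(i) gives, for $i\in\{j-1,j\}$,
$$|D^ka_i|+|D^k\nu_i|\le C\kappa_i^{1-(k-1)\tau}\le C\varepsilon_j\kappa^{-3k\tau}\quad\text{on }U_i.\tag{1.12}$$
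By the chain rule, $|D^ke_j|\le C\varepsilon_j\kappa^{-3k\tau}$ and $|D^ku_j|\le C\lambda^{-k}$ on $U_{j-1}$. These bounds, used at all indices up to $j$, imply
$$|D^k\xi_j|+|D^k\chi_j|\le C^j\lambda^{-k},\qquad |D^k\zeta_{j-1}|\le C^j\kappa^{-4k\tau}=C^j\kappa^k\lambda^{-k}.$$
By (1.6), the first three derivatives of $b_j$ with respect to $\xi_j$ are at most $C^jm_j\kappa^{-\tau}$. Hence $|D^kb_j|\le C^j\kappa^3\lambda^{-k}$. Also $b_j\le C^j\kappa^2$ by (1.8).

On the set $\{s_j\le3\}$, we claim that $|D^l\Delta_j|\le C^j\kappa^3\lambda^{-l}$ for $0\le l\le3$. For $l=0,1$ this follows from (1.10). For $l=2,3$, write
$$\Phi_i-\tfrac12|x|^2=\Psi_i(x,a_i)+|\nu_i|^2,\qquad \Psi_i(x,a)=\phi_i(a)+\tfrac12|a|^2-x\cdot a.$$
Here $\partial_a\Psi_i=h_i$ and $D^2\Psi_i$ are bounded, and $\partial_x^2\Psi_i=0$. The only third derivative of $\Psi_i$ is $D^3\phi_i$, which is at most $C\kappa_i^{-3}$, while $|Da_i|\le C\kappa_i$. So (1.12) gives $|D^2\Delta_j|\le C\kappa^{1-5\tau}$ and $|D^3\Delta_j|\le C$, which proves the claim.

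By the product rule, $T_j=F_j-F_{j-1}$ satisfies $|T_j|\le C^j\kappa^2$ and $|D^kT_j|\le C^j\kappa^3\lambda^{-k}$. Interpolating on the convex set $U_0$, we find
$$\|T_j\|_{C^{2,\alpha}}\le C^j\kappa^3\lambda^{-2-\alpha}\le C^j\kappa_j^{1-\alpha-12\tau}=C^j\kappa_j^{8\tau}.$$
This is summable. ∎

**Theorem 1.7.** *Let $0<\alpha<1$. Every pinched body $K\subset\mathbb R^n$ is the shadow of a $C^{2,\alpha}$ convex body in $\mathbb R^N$, where*
$$N\le\frac{C_*n}{1-\alpha}\log\frac2{1-\alpha}$$
*and $C_*$ is an absolute constant.*

**Proof:** Write $K=\{f\le0\}$. By Lemmas 1.5 and 1.6, $F=\lim F_J$ is convex and $C^{2,\alpha}$, the difference $F-\Phi_0$ is bounded, and $\min_yF(x,y)=f(x)$. For $M>0$, the convex function
$$\widetilde F=F+M\sum_{p=1}^q\max\big(|y^p|^2-\tfrac14,\,0\big)^4$$
has the same partial minimum. Hence $L=\{\widetilde F\le0\}$ projects onto $K$.

For large $M$, we have $|y^p|\le0.9$ on $L$ for all $p\ge1$. Since $\Phi_0$ is coercive in $(x,y^0)$, the set $L$ is a compact subset of $U_0$. The convex function $\widetilde F$ takes a negative value, so its gradient does not vanish on $\partial L$. Thus $L$ is a $C^{2,\alpha}$ body. Its dimension is $N=2n(q+1)$, and $q\le1+\tau^{-1}\log(3/\tau)$. ∎

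**Remark 1.8.** The lower bound on curvature cannot be dropped. In fact, the set $K$ of [1] is not the shadow of any $C^2$ body $L$. Let $p$ be a point where a segment $[p,p+v]\subset\partial K$ meets a circular arc. The segment would lift to a segment $[z,z+u]\subset\partial L$. The gauge of $L$ would then equal $1+o(s^2)$ at $z-su$ as $s\to0^+$. This gives $\operatorname{dist}(p-sv,K)=o(s^2)$, which the circular arc rules out.

The dimension in Theorem 1.7 has the right order, apart from the logarithm.

**Theorem 1.9.** *For each $n\ge2$ there is a pinched body $K\subset\mathbb R^n$ with the following property. If $0<\alpha<1$ and $K$ is the shadow of a $C^{2,\alpha}$ convex body $L\subset\mathbb R^N$, then*
$$N\ge n+\frac{n-1}{1-\alpha}.$$

**Proof:** Choose $\varphi\in C^{1,1}(\mathbb R)$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''\in\{1,7\}$ almost everywhere, each value being taken on a set of positive measure in every interval. Let
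$$K=\Big\{(x,t)\in\mathbb R^{n-1}\times\mathbb R:\ \sum\varphi(x_i)+t^2\le1\Big\}.$$
Its lower boundary is the graph of $f(x)=-(1-\sum\varphi(x_i))^{1/2}$. Almost everywhere near $0$,
$$D^2f(x)=\tfrac12\operatorname{diag}(\varphi''(x_i))+O(|x|^2).$$
So, in a small ball $B$ about $0$, we have $D^2f\ge3I$ on a dense set and $D^2f\le I$ on a set $E$ of positive measure.

Let $F(x,y)=\inf\{t:(x,t,y)\in L\}$. This function is convex, and $f=\min_yF$. If $x\in B$ and $y$ is a minimizer, the tangent hyperplane of $L$ at $(x,f(x),y)$ is the preimage of that of $K$. Thus $F$ is $C^{2,\alpha}$ near $(x,y)$, and $\nabla F(x,y)=(\nabla f(x),0)$.

Given $x\in B$, choose points $x^{(i)}\to x$ with $D^2f(x^{(i)})\ge3I$. After passing to a subsequence, corresponding minimizers converge to a minimizer $y(x)$ for $x$. Since $F\ge f$, with equality at minimizers, continuity of $D^2F$ gives
$$D^2F(x,y(x))[(v,w),(v,w)]\ge3|v|^2\quad\text{for all }v,w.$$

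Fix $x\in E$. The Hessian above is positive semidefinite, so there is a linear map $S$ with $F_{yx}+F_{yy}S=0$ at $(x,y(x))$. For small $v$, the point $z=(x+v,\,y(x)+Sv)$ satisfies
$$|F_y(z)|\le C_x|v|^{1+\alpha},\qquad F(z)\ge f(x+v)+\tfrac12|v|^2.$$
The second inequality comes from comparing the Taylor expansions of $F$ and $f$. By convexity in $y$,
$$f(x+v)\ge F(z)-C_x|v|^{1+\alpha}\,|y(x+v)-y(x)-Sv|.$$
Hence there is $c_x>0$ with $|y(x+v)-y(x)|\ge c_x|v|^{1-\alpha}$ for $|v|\le c_x$.

For some $c>0$, there is a set $E'\subset E$ of positive outer measure and diameter at most $c$ on which $c_x\ge c$. For small $\delta$, it contains at least $c'\delta^{-(n-1)}$ points that are $\delta$-separated. Their images under $y(\cdot)$ are $c\delta^{1-\alpha}$-separated and lie in a fixed bounded subset of $\mathbb R^{N-n}$. Letting $\delta\to0$ gives $n-1\le(1-\alpha)(N-n)$. ∎

## 2. The Metric Projection

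For a nonempty closed convex set $K\subset\mathbb R^n$, let $\Pi(x)$ be the point of $K$ nearest to $x$. We call $\Pi$ *directionally differentiable* if
$$D_v\Pi(x)=\lim_{t\to0^+}\frac{\Pi(x+tv)-\Pi(x)}t$$
exists for all $x,v\in\mathbb R^n$.

When $K$ is the shadow of a smooth body $L$, finding $\Pi(x)$ is a smooth convex program on $L$. This program need not satisfy the second-order growth conditions of sensitivity analysis [4]. We replace them by a one-sided Taylor formula whose error is small relative to the quadratic term, even when that term is degenerate.

**Lemma 2.1.** *Let $g:\mathbb R^N\to\mathbb R$ be convex, with Lipschitz second derivative near $z$. There is $C$ such that, for all small $h$,*
$$g(z+h)\ge g(z)+\nabla g(z)\cdot h+\tfrac12(1-C|h|)\,D^2g(z)[h,h].$$

**Proof:** Let $M=D^2g(z)$, and write $h=h'+h''$ with $h''\in\ker M$ and $h'\perp\ker M$. By convexity and $Mh'\cdot h''=0$,
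$$\begin{aligned}
g(z+h)&\ge g(z+h')+\nabla g(z+h')\cdot h''\\
&=g(z)+\nabla g(z)\cdot h+\tfrac12M[h',h']+O(|h'|^2|h|).
\end{aligned}$$
It remains to note that $|h'|^2\le CM[h',h']=CM[h,h]$. ∎

The next theorem is a counterpart, in all dimensions, of Kiselman's result in $\mathbb R^3$. Its proof uses the parabolic arcs of [4] and Hoffman's lemma [6]. That lemma says that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints.

**Theorem 2.2.** *Let $g_1,\dots,g_r:\mathbb R^N\to\mathbb R$ be convex, with locally Lipschitz second derivatives. Suppose that $L=\{g_1\le0,\dots,g_r\le0\}$ is compact and that all $g_i$ are negative at some point $z^\circ$. Then, for every linear map $A:\mathbb R^N\to\mathbb R^n$, the metric projection onto $K=A(L)$ is directionally differentiable.*

**Proof:** Fix $x,v$, and put $p=\Pi(x)$ and $\omega=x-p$. The vector $h_t=(\Pi(x+tv)-p)/t$ has norm at most $|v|$. It minimizes
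$$Q_t(h)=\tfrac12|v-h|^2-\omega\cdot h/t$$
over the convex set $(K-p)/t$, on which $\omega\cdot h\le0$. The minimum value $\beta_t$ lies in $[0,|v|^2/2]$. By strong convexity,
$$Q_t(h)\ge\beta_t+\tfrac12|h-h_t|^2\quad\text{for }h\in(K-p)/t.\tag{2.1}$$

Choose $t_k\to0^+$ and $z_k\in L$ with $Az_k=p+t_kh_{t_k}$, such that
$$\beta_{t_k}\to\beta:=\liminf_{t\to0^+}\beta_t,\qquad h_{t_k}\to\bar h,\qquad z_k\to z.$$
Then $Az=p$, so $z$ maximizes $z'\mapsto\omega\cdot Az'$ on $L$. Let $\mathcal I=\{i:g_i(z)=0\}$. By Slater's condition, the multiplier set
$$\Lambda=\Big\{\lambda\in\mathbb R_+^{\mathcal I}:\ \sum\lambda_i\nabla g_i(z)=A^T\omega\Big\}$$
is nonempty and compact. Define a seminorm $\sigma$, a function $Q$ and a polyhedral cone $\mathcal C$ by
$$\begin{gathered}
\sigma(u)^2=\max_{\lambda\in\Lambda}\tfrac12\sum\lambda_iD^2g_i(z)[u,u],\qquad Q(u)=\tfrac12|v-Au|^2+\sigma(u)^2,\\
\mathcal C=\{u:\ \omega\cdot Au=0,\ \ \nabla g_i(z)\cdot u\le0\text{ for }i\in\mathcal I\}.
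\end{gathered}$$

The vectors $u_k=(z_k-z)/t_k$ may be unbounded. Nevertheless, Lemma 2.1 gives, for $i\in\mathcal I$ and large $k$,
$$\frac{\nabla g_i(z)\cdot u_k}{t_k}+\tfrac12(1-C|z_k-z|)\,D^2g_i(z)[u_k,u_k]\le0.$$
Thus $\nabla g_i(z)\cdot u_k\le0$. Summing against multipliers, we get
$$(1-C|z_k-z|)\,\sigma(u_k)^2\le-\omega\cdot Au_k/t_k=\beta_{t_k}-\tfrac12|v-Au_k|^2.$$
So $\sigma(u_k)$ is bounded, $\limsup Q(u_k)\le\beta$, and $\omega\cdot Au_k\to0$. Hoffman's lemma provides $u_k'\in\mathcal C$ with $|u_k'-u_k|\to0$. Therefore
$$Au_k'\to\bar h,\qquad \limsup_{k\to\infty}Q(u_k')\le\beta.\tag{2.2}$$

Now fix $u\in\mathcal C$ and $\epsilon>0$. By linear programming duality,
$$\min\big\{-\omega\cdot Aw:\ \nabla g_i(z)\cdot w+\tfrac12D^2g_i(z)[u,u]\le0\text{ for }i\in\mathcal I\big\}=\sigma(u)^2.$$
Add a small positive multiple of $z^\circ-z$ to a minimizer. This gives a vector $w$ that satisfies all the constraints strictly, with $-\omega\cdot Aw\le\sigma(u)^2+\epsilon$. Then $z+tu+t^2w\in L$ for all small $t>0$. Apply (2.1) to $h=Au+tAw$, let $t\to0^+$, and then let $\epsilon\to0$. We obtain
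$$\limsup_{t\to0^+}\tfrac12|h_t-Au|^2\le Q(u)-\beta.$$
Taking $u=u_k'$ and using (2.2), we conclude that $h_t\to\bar h$. ∎

We can now answer the question asked in Section 1.

**Theorem 2.3.** (a) *The metric projection onto any shadow of a $C^{2,1}$ convex body is directionally differentiable. The same holds for any finite Minkowski sum of $C^{2,1}$ convex bodies.*

(b) *There is a plane convex body whose metric projection is not directionally differentiable and which, for every $\alpha\in(0,1)$, is the shadow of a $C^{2,\alpha}$ convex body.*

**Proof:** (a) Let $g$ be the gauge of a $C^{2,1}$ body about an interior point. Then $g^4-1$ is convex, and by homogeneity its second derivative is locally Lipschitz on the whole space. Theorem 2.2 thus covers shadows. For a Minkowski sum, let $L$ be the product of the summands and let $A$ be addition.

(b) Let $\varphi(s)=s^2(1+\frac1{10}\sin\log|s|)$, with $\varphi(0)=0$. This imitates the geometric spacing of Case B in [1], without the flat pieces. Since $1\le\varphi''\le3$ away from $0$, the body
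$$K=\{(s,t):\ \varphi(s)+t^2-t\le0\}$$
is pinched, and Theorem 1.7 applies to it.

We have $\Pi(0,-1)=(0,0)$. For small $r>0$, write $\Pi(r,-1)=(s,t)$. The vector $(r-s,-1-t)$ is a positive multiple of $(\varphi'(s),2t-1)$. Hence $s>0$ and, as $r\to0^+$,
$$\frac rs=1+\frac{1+t}{1-2t}\cdot\frac{\varphi'(s)}s=3+\tfrac15\sin\log s+\tfrac1{10}\cos\log s+O(r).$$
Because $s$ depends continuously on $r$ and tends to $0$, the ratio $s/r$ has no limit. So $D_v\Pi(0,-1)$ does not exist for $v=(1,0)$. ∎

**Remark 2.4.** Theorems 1.7 and 1.9 leave a gap of order $\log\frac2{1-\alpha}$ in the dimension. In the construction, this factor comes from the number of steps that must pass before a block $y^p$ can be used again. We do not know whether it can be removed.
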